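\documentclass{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dtv}{d_{TV}}
\newcommand{\eps}{\epsilon}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{prop}[thm]{Proposition}

\title{Lower Bounds for Testing Monotonicity and Log Concavity\\ of Distributions with the Help of a Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
\subsection{Background}

Suppose that someone who knows a distribution claims that it is monotone. Is there anything brief they could tell us that would let us check the claim with less data?

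Without such help, this is a standard problem in distribution testing. Testers for monotonicity and log-concavity \cite{adk,cds} first learn a candidate distribution and then check the candidate against fresh samples. On $n$ bins and at accuracy $\eps$, the check costs about $\sqrt n/\eps^2$ samples. When $\eps$ is small the learning stage is much more expensive, and Cheng, Kane and Zheng \cite{ckz} showed that a cost of this kind cannot be avoided.

An untrusted prover can remove the learning stage by describing the candidate. That description is long, and one might hope that a shorter message would buy part of the saving. For some properties, each increase in proof length does buy a proportional decrease in the number of samples \cite{cg}.

We show that nothing of the sort happens here. The lower bounds of \cite{ckz} continue to hold, with the same logarithmic factors, until the proof is nearly long enough to describe the distribution. At that point the sample complexity falls to the cost of the final check. This determines the whole trade-off up to logarithmic factors, and in a range of parameters it determines the necessary proof length up to a constant factor.

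\subsection{Notation}

Distributions live on a finite set $S$, whose elements are called bins. We write $p_a$ for the mass of a bin and $p(U)$ for the mass of a set. A distribution $p$ is \emph{$\eps$-far} from a property $\cP$ if $\dtv(p,q)=\frac12\|p-q\|_1\geq\eps$ for all $q\in\cP$.

We write $[n]=\{1,\dots,n\}$, $x^-=\max(0,-x)$ and $\T=\R/\mathbb{Z}$, and $|\cdot|$ is the Euclidean norm. A \emph{trigonometric polynomial of degree $k$} on $\T^s$ is a real polynomial of total degree at most $k$ in the functions $\cos 2\pi\theta_i$ and $\sin 2\pi\theta_i$. The dimension $d$ is fixed throughout, and constants may depend on it.

\subsection{Our Results}

We use the non-interactive (Merlin--Arthur) proofs of Chiesa and Gur \cite{cg}.

\begin{defn}
A \emph{verifier} for $\cP$ with accuracy $\eps$, $N$ samples and proof length $\ell$ is a family of randomized tests, indexed by proofs $\pi\in\{0,1\}^\ell$, each taking $N$ samples from $p$. If $p\in\cP$, some test must accept with probability at least $2/3$. If $p$ is $\eps$-far from $\cP$, every test must accept with probability at most $1/3$.
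\end{defn}

An ordinary tester is the case $\ell=0$. We place no limit on running time.

\begin{defn}
We consider three properties.
\begin{itemize}
\item $\cM$ consists of the distributions on $[n]^d$ with $p_{\mathbf a}\geq p_{\mathbf b}$ whenever $\mathbf a_i\leq\mathbf b_i$ for all $i$.
\item $\cM^*$, for $d\geq2$, consists of those with $p_{\mathbf a}\geq p_{\mathbf b}$ whenever $\mathbf a_i<\mathbf b_i$ for all $i$.
\item $\cL$ consists of the distributions on $[n]$ that are supported on an interval and have $p_a^2\geq p_{a-1}p_{a+1}$ for $1<a<n$. Here we set $d=1$.
\end{itemize}
Their \emph{effective dimensions} are, respectively,
$$
K(\eps)=\left(\frac{\log(1+\eps n)}{\eps}\right)^d,\qquad K(\eps)=n^{d-1}\min(n,\eps^{-1}),\qquad K(\eps)=\min(n,\eps^{-1/2}).
$$
\end{defn}

Thus $\cM$ is monotonicity in the usual order, $\cM^*$ is monotonicity in the strict order used in \cite{ckz}, and $\cL$ is log-concavity. Our main result is the following.

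\begin{thm}\label{lower thm}
Let $\cP$ be $\cM$, $\cM^*$ or $\cL$, and write $K=K(\eps)$ and $L=\log K$.
\begin{enumerate}[(a)]
\item There is a constant $c>0$ such that the following holds when $K$ is sufficiently large and $\eps L^3\leq c$. With $K'=K(\eps L^3)$, every verifier for $\cP$ with proof length at most $cK'/L$ uses
$$
\Omega\left(\frac{K'}{\eps^2L^7}\right)
$$
samples.
\item Fix $\eta\in(0,1)$, and let $K$ and $1/\eps$ be sufficiently large in terms of $\eta$. Every verifier for $\cP$ that uses at most $K^{1-\eta}/\eps^2$ samples has proof length $\Omega_\eta(K)$.
\end{enumerate}
\end{thm}

Note that $K'\geq K/L^{3d}$. For small $\eps$, the hypothesis $\eps L^3\leq c$ is automatic for $\cM$ and $\cL$ in the only interesting case, $K\geq\sqrt{|S|}$. For $\cM^*$ it asks that $\eps$ be at most a small multiple of $\log^{-3}n$.

Neither the proof length nor the number of samples in Theorem \ref{lower thm} can be raised by much.

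\begin{thm}\label{upper thm}
Let $\cP$ be $\cM$, $\cM^*$ or $\cL$, let $S$ be its domain, and let $K=K(\eps)$.
\begin{enumerate}[(a)]
\item There is a verifier with $O(\sqrt{|S|}/\eps^2)$ samples and proof length $O(K\log^2(n/\eps))$. The length can be taken to be $O_\eta(K)$ for $\cM$ when $n\geq\eps^{-1-\eta}$, and $O(K)$ for $\cL$ when $\eps^{-1/2}\leq n\leq\eps^{-1}$.
\item With no proof, $O(\sqrt{|S|}/\eps^2)+K\,\mathrm{polylog}(n/\eps)/\eps^2$ samples suffice.
\end{enumerate}
\end{thm}

No proof brings the number of samples below $\Omega(\sqrt{|S|}/\eps^2)$ (Fact \ref{floor fact}). So, under the hypotheses of Theorem \ref{lower thm}(a), the optimal number of samples with proof length $\ell$ is
$$
\frac{\sqrt{|S|}+K}{\eps^2}\quad\text{for $\ell$ below $K$},\qquad\qquad\frac{\sqrt{|S|}}{\eps^2}\quad\text{for $\ell$ above $K$},
$$
where the threshold and the first expression are accurate to within $\mathrm{polylog}(n/\eps)$ factors. Combining Theorem \ref{upper thm}(a) with Theorem \ref{lower thm}(b), applied with $\eta/4$, locates the threshold more precisely.

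\begin{cor}
Fix $\eta>0$ and let $\eps$ be sufficiently small. The least proof length at which $O(\sqrt{|S|}/\eps^2)$ samples suffice is
\begin{itemize}
\item $\Theta_\eta(\eps^{-1/2})$ for $\cL$, when $\eps^{-1/2}\leq n\leq\eps^{-1+\eta}$;
\item $\Theta_\eta\big((\eps^{-1}\log(1/\eps))^d\big)$ for $\cM$, when $\eps^{-1-\eta}\leq n\leq\eps^{-2+\eta}$.
\end{itemize}
\end{cor}

\subsection{Prior and Related Works}

Monotonicity testing of distributions began with \cite{bkr}. For $\cM$, the tester of \cite{adk} uses $O(n^{d/2}/\eps^2+(\eps^{-2}\log n)^d/\eps^2)$ samples. For $\cL$, the tester of \cite{cds} uses $O(\sqrt n/\eps^2)+\widetilde O(\eps^{-5/2})$. Lower bounds for shape constraints were obtained by moment matching in \cite{jn} for the white noise model and in \cite{agpry} for general posets.

The closest work is \cite{ckz}. For fixed $d$, it shows that a tester with no proof needs $\Omega(K_0\,\eps^{-2}\log^{-7}(1/\eps))$ samples, where $K_0=\min(n,\eps^{-1}\log^{-3}(1/\eps))^d$ for monotonicity and $K_0=\min(n,\eps^{-1/2}\log^{-3/2}(1/\eps))$ for log-concavity. These bounds stop growing before $n$ reaches $1/\eps$, and up to that point they follow from the case $\ell=0$ of Theorem \ref{lower thm}(a). For the strict order in which \cite{ckz} state their theorem, our bound keeps growing. It is larger by about $(\eps n)^{d-1}$ even when $\ell=0$. In particular, for $d\geq3$ the complexity $n^{d/2}/\eps^2$ that \cite{adk} achieve for $\cM$ at large $n$ is impossible for $\cM^*$.

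Proofs for distribution testing were introduced by Chiesa and Gur \cite{cg}, following work on functions \cite{fgl,gr}. They observe that a proof of length $\widetilde O(|S|)$ reduces any property to identity testing. They also show that a verifier with $N$ samples and proof length $\ell\geq1$ yields a tester with $O(\ell N)$ samples. Together with \cite{ckz} this gives $N=\widetilde\Omega(K_0/(\ell\eps^2))$, which is the best earlier bound that we know of for our problems. It decays with $\ell$, and says nothing beyond Fact \ref{floor fact} once $\ell\geq\sqrt{K_0}$. Much of the later work concerns interactive proofs \cite{hr,herman,cpsty}, to which Theorem \ref{lower thm} does not apply.

\subsection{Our Techniques}

As in \cite{ckz}, we start from a distribution at which many of the defining inequalities are tight, and move mass within disjoint pairs. In that paper the amounts moved are independent draws from one of two laws, $F_{yes}$ and $F_{no}$, with matching moments. A proof breaks this argument. Fixing the most popular proof, as in \cite{fgl,gr}, conditions the yes-instances on an arbitrary event of probability $2^{-\ell}$, and neither the independence nor the moments survive.

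We replace moment matching by geometry. The atoms of $F_{yes}$ are the projections of the vertices of a regular $m$-gon, and those of $F_{no}$ come from rotating the polygon by half a step. We give a block of $m$ pairs all $m$ vertices at once, and let the polygon rotate continuously. With $s$ blocks, this produces distributions $p^\theta$ indexed by $\theta\in\T^s$. The $m^s$ points of a grid have the property, while points with many coordinates away from the grid are far from it.

The acceptance probability $F(\theta)$ of a popular proof must then be large at very many grid points and small outside a thin set around them. B\'ezout's theorem forbids this for a polynomial of degree much less than $m$, by an argument in the style of the tube estimates for semialgebraic sets \cite{yc}.

The function $F$ need not be close to any polynomial of low degree. Our main step is to construct a \emph{random} piecewise polynomial, of degree $O(\log s)$ and typically with $2^{O(s)}$ pieces, that is likely to match the first two derivatives of $F$ at any one given point. This uses the randomized telescoping of \cite{rg}. Such a weak approximation is enough, because the sliding paraboloids of Alexandrov, Bakelman and Pucci (see \cite{cc}) bound the number of accepted grid points by an integral that involves only these derivatives.

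Section \ref{generic sec} proves the general lower bound. Sections \ref{one dim sec}, \ref{multi dim sec} and \ref{lc sec} apply it to monotonicity in one dimension, monotonicity in several dimensions, and log-concavity. Section \ref{upper sec} proves Theorem \ref{upper thm}.

\section{Generic Lower Bound Construction}\label{generic sec}

\subsection{Construction of the Family $p^\theta$}\label{family sec}

We first isolate what we need from the property.

\begin{defn}\label{pairs def}
Let $\beta\geq1$ and $0<\sigma\leq1/(2\beta)$. Let $Q$ be a distribution on $S$, and let $U_1,V_1,\dots,U_M,V_M$ be disjoint subsets of its support, each of mass between $1/(\beta M)$ and $\beta/M$. For $\delta\in\R^M$, obtain $Q^\delta$ by rescaling $Q$ on each $U_b$ and $V_b$ so that their masses become $Q(U_b)+\delta_b$ and $Q(V_b)-\delta_b$.

We say that $\cP$ has \emph{$M$ tight pairs with slack $\sigma$} and constant $\beta$ if these objects can be chosen so that, whenever $\|\delta\|_\infty\leq\sigma/M$:
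\begin{enumerate}[(i)]
\item if every $\delta_b\geq0$, then $Q^\delta\in\cP$;
\item every $q\in\cP$ has $\dtv(Q^\delta,q)\geq\beta^{-1}\sum_b\delta_b^-$.
\end{enumerate}
\end{defn}

For such $\delta$, each bin of $Q^\delta$ is within a factor $1\pm\beta\sigma$ of the same bin of $Q$.

\begin{defn}
Given tight pairs as above, an integer $2\leq m\leq M$ and a number $0<A\leq\sigma/(2M)$, let $s=\lfloor M/m\rfloor$. Arrange $sm$ of the pairs into $s$ \emph{blocks}, and index them by $(i,r)$ with $i\in[s]$ and $0\leq r<m$. For $\theta\in\T^s$ put
$$
\delta_{i,r}(\theta)=A\left(\cos\frac\pi m-\cos\Big(2\pi\Big(\theta_i-\frac{r+1/2}{m}\Big)\Big)\right),
$$
with $\delta_b=0$ on the unused pairs, and let $p^\theta=Q^{\delta(\theta)}$.

Let $\Gamma=\{0,\frac1m,\dots,\frac{m-1}m\}\subset\T$ and $\rho=2^{-23}$. Call $\theta$ \emph{off-grid} if at least $s/2$ of its coordinates are at distance more than $\rho/m$ from $\Gamma$.
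\end{defn}

\begin{lem}\label{grid lem}
If $\theta\in\Gamma^s$, then $p^\theta\in\cP$. If $\theta$ is off-grid, then $p^\theta$ is $\rho AM/(\beta m^3)$-far from $\cP$.
\end{lem}
\begin{proof}
We always have $|\delta_{i,r}|\leq2A\leq\sigma/M$. If $\theta_i\in\Gamma$, the argument of the second cosine is an odd multiple of $\pi/m$, so $\delta_{i,r}\geq0$ for every $r$. This gives the first claim.

If $\theta_i$ is more than $\rho/m$ from $\Gamma$, then for some $r$ that argument is within $(1-2\rho)\pi/m$ of a multiple of $2\pi$. For this $r$,
$$
\delta_{i,r}^-\geq A\left(\cos\frac{(1-2\rho)\pi}m-\cos\frac\pi m\right)=2A\sin\frac{(1-\rho)\pi}m\,\sin\frac{\rho\pi}m\geq\frac{4\rho A}{m^2}.
$$
An off-grid point has at least $s/2\geq M/(4m)$ such coordinates, so the second claim follows from (ii).
\end{proof}

The heart of the paper is that a sound test with few samples accepts almost none of the grid.

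\begin{prop}\label{main prop}
Let $C=12/\rho$, and let $c_0>0$ be a sufficiently small absolute constant. Suppose that for some $R\geq2$,
$$
m\geq C\left(1+\frac{\log M}{\log R}\right)\qquad\text{and}\qquad 1\leq N\leq\frac{c_0}{\beta^3R^2mA^2M}.
$$
Consider a test with $N$ samples that accepts $p^\theta$ with probability at most $1/3$ for every off-grid $\theta$. Then it accepts $p^\theta$ with probability at least $2/3$ for less than a $2^{-s}$ fraction of $\theta\in\Gamma^s$.
\end{prop}

\begin{cor}\label{main cor}
Suppose that $\cP$ has $M$ tight pairs with slack $\sigma$ and constant $\beta$. Let $R\geq2$, and let $m$ be an integer with $C(1+\log M/\log R)\leq m\leq M$ and $C\beta m^3\eps\leq\sigma$. Then every verifier for $\cP$ with proof length at most $M/(2m)$ uses $\Omega(M/(\beta^5R^2m^7\eps^2))$ samples.
\end{cor}
\begin{proof}
Take $A=\beta m^3\eps/(\rho M)$, which is at most $\sigma/(2M)$. By Lemma \ref{grid lem}, off-grid points give $\eps$-far distributions, so every test of the verifier accepts them with probability at most $1/3$. Each grid point is accepted with probability at least $2/3$ by some test, and in particular $N\geq1$. There are at most $2^s$ tests, so one of them does this for at least a $2^{-s}$ fraction of the grid. Hence $N$ exceeds the bound in Proposition \ref{main prop}, which equals $c_0\rho^2M/(\beta^5R^2m^7\eps^2)$.
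\end{proof}

In the applications we will only have to count tight pairs.

\begin{cor}\label{reduction cor}
Let $\cP$ be $\cM$, $\cM^*$ or $\cL$. Suppose that for all sufficiently large $n$ and sufficiently small $\sigma$, it has $\Theta(K(\sigma))$ tight pairs with slack $\sigma$ and constant $\beta=O(1)$. Then Theorem \ref{lower thm} holds for $\cP$.
\end{cor}
\begin{proof}
In all three cases $K(\eps)/u^d\leq K(u\eps)\leq K(\eps)\leq n^d$ for $u\geq1$. We apply Corollary \ref{main cor} with $\sigma=C\beta m^3\eps$, so that $\log M\leq L+O(1)$.

For (a), take $R=2$ and let $m$ be a large constant multiple of $L$. Then $\sigma$ is small and $M=\Theta(K')$, which exceeds $m$ when $K$ is large. The stated bounds follow.

For (b), take $R=K^{\eta/4}$ and let $m$ be a large constant multiple of $1/\eta$. Then $M=\Theta_\eta(K)$. A verifier with proof length at most $M/(2m)$ needs $\Omega_\eta(K^{1-\eta/2}/\eps^2)$ samples, which exceeds $K^{1-\eta}/\eps^2$ when $K$ is large.
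\end{proof}

\subsection{Approximation of the Acceptance Probability}

Fix a test as in Proposition \ref{main prop}. Modify it to draw $\Poi(8N)$ samples, reject if it receives fewer than $N$, and otherwise run on the first $N$. Let $F(\theta)$ be the probability that the modified test accepts $p^\theta$. By Chebyshev's inequality it has enough samples with probability at least $3/4$. Therefore
\begin{equation}\label{gap eqn}
F\leq1/3\ \text{ at off-grid points},\qquad F\geq1/2\ \text{ on }\Lambda,
\end{equation}
where $\Lambda$ is the set of grid points that the original test accepts with probability at least $2/3$.

\begin{lem}\label{approx lem}
For every integer $k\geq1$ there are a random partition of $[0,1)^s$ into dyadic boxes and a random function $\widehat F$ with the following properties.
\begin{enumerate}
\item The base $2$ logarithm of the number of boxes has expectation $s$.
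\item On each box, $\widehat F$ agrees with a trigonometric polynomial of degree $k$.
\item If no coordinate of $\theta$ is a dyadic rational, and $\partial$ is any partial derivative of order one or two, then
$$
\E\big|\partial F(\theta)-\partial\widehat F(\theta)\big|^2\leq R^{-2k}/3.
$$
\end{enumerate}
\end{lem}

The proof replaces the law of the counts in each block by an unbiased estimate of that law. The next lemma shows that the errors do not build up over the blocks. For a probability measure $\mu$ of full support on a countable set and a complex measure $\nu$, write $\|\nu\|_\mu^2=\sum_X|\nu(X)|^2/\mu(X)$. By Cauchy--Schwarz, $\|\nu\|_1\leq\|\nu\|_\mu$.

\begin{lem}\label{tensor lem}
Let $\nu_1,\dots,\nu_s$ be independent random complex measures of total mass $1$. Suppose that $\E\nu_i=\mu_i$ and $\E\|\nu_i-\mu_i\|_{\mu_i}^2\leq1$ for probability measures $\mu_i$. Then every bounded function $\psi$ satisfies
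$$
\E\left|\int\psi\,d(\nu_1\otimes\dots\otimes\nu_s)\right|^2\leq\int|\psi|^2\,d(\mu_1\otimes\dots\otimes\mu_s).
$$
\end{lem}
\begin{proof}
For one factor, let $\psi_0=\int\psi\,d\mu$. Then $\int\psi\,d\nu=\psi_0+\int(\psi-\psi_0)\,d(\nu-\mu)$. The last term has mean zero. By Cauchy--Schwarz, its second moment is at most $\int|\psi-\psi_0|^2d\mu$. Adding $|\psi_0|^2$ gives the claim.

In general, condition on $\nu_2,\dots,\nu_s$ and apply this to the function $X\mapsto\int\psi(X,\cdot)\,d(\nu_2\otimes\dots\otimes\nu_s)$. Then apply the inductive hypothesis for each fixed $X$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{approx lem}]
Let $B_i$ be the set of bins in block $i$, so that $Q(B_i)\leq2m\beta/M$. For $a\in B_i$ we have $p^\theta_a=Q_a+h_a(\theta_i)\geq Q_a/2$, where $h_a$ is a trigonometric polynomial of degree $1$. Since $\cosh1<2$,
\begin{equation}\label{h eqn}
|h_a(\alpha)|\leq3\beta AM\,Q_a\qquad\text{for complex $\alpha$ with }|\mathrm{Im}\,\alpha|\leq1/(2\pi).
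\end{equation}
For a complex vector $v$ indexed by bins, define a measure on vectors of counts by
$$
\Pi_v(X)=\prod_a e^{-8Nv_a}\frac{(8Nv_a)^{X_a}}{X_a!}.
$$
It has total mass $1$. For positive $p$, summing the exponential series gives
\begin{equation}\label{chi eqn}
\|\Pi_v-\Pi_p\|_{\Pi_p}^2=\exp\Big(8N\sum_a|v_a-p_a|^2/p_a\Big)-1.
\end{equation}
Let $\mu_i(w,\alpha)=\Pi_v$ for $v=(Q_a+wh_a(\alpha))_{a\in B_i}$. Under $p^\theta$, the counts $X^1,\dots,X^s$ in the blocks are independent with laws $\mu_i(1,\theta_i)$, and they are a sufficient statistic for $\theta$. Hence there is a function $\phi$ with values in $[0,1]$ such that
$$
F(\theta)=\int\phi\;d\bigotimes_i\mu_i(1,\theta_i).
$$

\emph{The construction.} For $\alpha\in[0,1)$ let $\alpha^{(j)}=2^{-j}\lfloor2^j\alpha\rfloor$. Put $D_i(w,\alpha)=\mu_i(1,\alpha)-\mu_i(w,\alpha)$, and
$$
\Delta_{i,0}(w,\alpha)=D_i(w,\alpha^{(0)}),\qquad\Delta_{i,j}(w,\alpha)=D_i(w,\alpha^{(j)})-D_i(w,\alpha^{(j-1)})\quad(j\geq1).
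$$
Choose independent integers $J_i\geq0$ with $\pr(J_i\geq j)=2^{-j}$. Define
$$
\nu_i(w,\alpha)=\mu_i(w,\alpha)+\sum_{j=0}^{J_i}2^j\Delta_{i,j}(w,\alpha),\qquad G(w,\theta)=\int\phi\;d\bigotimes_i\nu_i(w,\theta_i).
$$
Since $D_i(1,\cdot)=0$, we have $G(1,\theta)=F(\theta)$ for every outcome of the $J_i$.

Cut the $i$th coordinate into $2^{J_i}$ equal intervals. As $\E J_i=1$, the resulting partition has property 1. Within a box, the terms $\Delta_{i,j}$ with $j\leq J_i$ do not depend on $\theta$. So on that box, $G$ is a finite real linear combination of functions $\Phi(v_0+wv_1(\theta))$. Here $\Phi(v)=\int\phi\,d\Pi_v$ is entire, $v_0$ is a constant real vector, and the entries of $v_1$ are trigonometric polynomials of degree $1$. It follows that
$$
G(w,\theta)=\sum_{r\geq0}G_r(\theta)w^r,
$$
where $G_r$ is a trigonometric polynomial of degree $r$ on each box, and the series may be differentiated termwise. We set $\widehat F=G_0+\dots+G_k$, which has property 2.

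\emph{The error.} Fix $\theta$ and $\partial$ as in property 3, and a complex $w$ with $|w|\leq R$. We will show that
\begin{equation}\label{G eqn}
\E|\partial G(w,\theta)|^2\leq1.
\end{equation}
Write $\|\cdot\|_i$ for the norm associated with $\mu_i(1,\theta_i)$, and let $\kappa=1/100$. By \eqref{h eqn} and \eqref{chi eqn}, for $|\mathrm{Im}\,\alpha|\leq1/(2\pi)$ we have
$$
\|\mu_i(w,\alpha)-\mu_i(1,\theta_i)\|_i^2\leq\exp\big(16N(6R\beta AM)^2Q(B_i)\big)-1\leq e^{1152c_0}-1\leq\kappa^2.
$$
By Cauchy's integral formula, for real $\alpha$,
\begin{equation}\label{cauchy eqn}
\|\partial_\alpha\mu_i(w,\alpha)\|_i\leq2\pi\kappa<1,\qquad\|\partial_\alpha^2\mu_i(w,\alpha)\|_i\leq8\pi^2\kappa<1.
\end{equation}
These bounds also hold with $1$ in place of $w$. Thus $D_i(w,\cdot)$ has norm at most $2\kappa$ and is $4\pi\kappa$-Lipschitz, which gives $\|\Delta_{i,j}(w,\theta_i)\|_i\leq4\pi\kappa2^{-j}$ for all $j\geq0$.

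Each $\nu_i(w,\theta_i)$ has total mass $1$. The sum of the $\Delta_{i,j}$ telescopes, so
$$
\E\nu_i(w,\theta_i)=\mu_i(w,\theta_i)+D_i(w,\theta_i)=\mu_i(1,\theta_i).
$$
By Minkowski's inequality,
$$
\big(\E\|\nu_i(w,\theta_i)-\mu_i(1,\theta_i)\|_i^2\big)^{1/2}\leq\kappa+\sum_{j\geq0}2^{-j/2}\cdot2^j\cdot4\pi\kappa2^{-j}<44\kappa<1.
$$
These measures therefore satisfy the hypotheses of Lemma \ref{tensor lem}.

In $\partial G$, the one or two factors that are differentiated become derivatives of $\mu_i(w,\cdot)$. These are not random, and they have $\ell_1$ norm at most $1$ by \eqref{cauchy eqn}. Integrating $\phi$ against them leaves a deterministic function $\psi$ of the other blocks, with $|\psi|\leq1$. Lemma \ref{tensor lem} applied to $\psi$ proves \eqref{G eqn}.

Averaging \eqref{G eqn} over the circle $|w|=R$ gives $\sum_rR^{2r}\,\E|\partial G_r(\theta)|^2\leq1$. Since $F-\widehat F=\sum_{r>k}G_r$, Cauchy--Schwarz yields
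$$
\E|\partial F(\theta)-\partial\widehat F(\theta)|^2\leq\sum_{r>k}R^{-2r}\leq R^{-2k}/3.\qedhere
$$
\end{proof}

\subsection{A Volume Bound for Polynomials}

Let $W\subset\T^s$ be the set of points that are not off-grid.

\begin{lem}\label{volume lem}
Let $P$ be a trigonometric polynomial of degree $k\geq1$ on $\T^s$, and suppose that $m\geq6k/\rho$. Let $W_P=\{\theta\in W:|\nabla P(\theta)|\leq3\sqrt s/m\}$. Then
$$
\int_{W_P}\big|\det(2I+\nabla^2P)\big|\,d\theta\leq\big(6e\sqrt{2\rho}\big)^s.
$$
\end{lem}
\begin{proof}
For $T\subseteq[s]$, let $H_T$ be the principal submatrix of $\nabla^2P$ indexed by $T$, with $\det H_\emptyset=1$. We have $\det(2I+\nabla^2P)=\sum_T2^{s-|T|}\det H_T$, and the coefficients sum to $3^s$. So it suffices to show that $\int_{W_P}|\det H_T|\leq(2e\sqrt{2\rho})^s$ for each $T$.

Let $t=|T|$, and fix the coordinates outside $T$. The map $\theta_T\mapsto(\partial_iP)_{i\in T}$ has Jacobian matrix $H_T$. In the $2t$ variables $\cos2\pi\theta_i$ and $\sin2\pi\theta_i$, the preimage of a point is cut out by $t$ equations of degree at most $k$ and the $t$ equations of the circles. A preimage at which $\det H_T\neq0$ is a nonsingular solution of this system. By B\'ezout's theorem there are at most $(2k)^t$ of these.

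On $W_P$, the map takes values in a ball of radius $3\sqrt s/m$ in $\R^t$. The volume of this ball is at most
$$
\int_{\R^t}e^{s-m^2|z|^2/9}\,dz=e^s(3\sqrt\pi/m)^t.
$$
By the area formula, the integral of $|\det H_T|$ over our slice of $W_P$ is at most $e^s(6\sqrt\pi k/m)^t\leq e^s(2\rho)^t$.

The slice is empty unless at least $s/2-t$ of the fixed coordinates lie within $\rho/m$ of $\Gamma$. Each coordinate does so on a set of measure $2\rho$. Hence the choices of fixed coordinates with a nonempty slice have measure at most $2^s(2\rho)^{s/2-t}$, a bound that is trivially true when $t\geq s/2$. Multiplying the two estimates finishes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{main prop}}

\begin{proof}
Let $Y\subseteq\T^s$ be the union of the cubes of side $1/m$ centered at the points of $\Lambda$. Since $\vol(Y)=|\Lambda|/m^s$, we must show that $\vol(Y)<2^{-s}$.

Put $\lambda=s/m^2$, and regard $F$ as a smooth periodic function on $\R^s$. Given $y\in Y$, let $\theta$ maximize
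$$
\lambda F(\theta)-|\theta-y|^2/2.
$$
Some point of $\Lambda$ is within distance $\sqrt\lambda/2$ of $y$. By \eqref{gap eqn}, the maximum is therefore at least $\lambda/2-\lambda/8>\lambda/3$. It follows that $F(\theta)>1/3$, so $\theta\in W$. As $F\leq1$, it also follows that $|\theta-y|\leq\sqrt{2\lambda}$.

At the maximum we have $y=\theta-\lambda\nabla F(\theta)$ and $I-\lambda\nabla^2F(\theta)\succeq0$. Thus $Y$ is contained in the image of
$$
Z=\big\{\theta\in W:\ \lambda|\nabla F(\theta)|\leq\sqrt{2\lambda},\ \ I-\lambda\nabla^2F(\theta)\succeq0\big\}
$$
under the map $\theta\mapsto\theta-\lambda\nabla F(\theta)$ of the torus. By the area formula,
\begin{equation}\label{abp eqn}
\vol(Y)\leq\int_Z\det(I-\lambda\nabla^2F)\,d\theta.
\end{equation}

Now apply Lemma \ref{approx lem} with $k=\lceil\log(2s^2)/\log R\rceil$. We have $k\leq2+2\log M/\log R$, so $m\geq6k/\rho$. Call an outcome \emph{good for $\theta$} if it has at most $16^s$ boxes and
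$$
\sum_i|\partial_i(F-\widehat F)(\theta)|^2+\sum_{i,j}|\partial_i\partial_j(F-\widehat F)(\theta)|^2\leq s^{-2}.
$$
For almost every $\theta$, the left side has expectation at most $2s^2R^{-2k}/3\leq1/(6s^2)$. By Markov's inequality, the outcome is good for $\theta$ with probability at least $1-1/4-1/6>1/2$.

The integrand in \eqref{abp eqn} is nonnegative. By Fubini's theorem, there is an outcome with at most $16^s$ boxes for which the points where it is good carry at least half of the integral. One of its boxes then contains a set $Z'\subseteq Z$ of such points with
$$
\vol(Y)\leq2\cdot16^s\int_{Z'}\det(I-\lambda\nabla^2F)\,d\theta.
$$
Let $P$ be the trigonometric polynomial that agrees with $-\lambda\widehat F$ on this box. Since $\lambda/s\leq\min(1,\sqrt\lambda)$, on $Z'$ we have
$$
|\nabla P|\leq\sqrt{2\lambda}+\sqrt\lambda\leq3\sqrt s/m\qquad\text{and}\qquad0\preceq I-\lambda\nabla^2F\preceq2I+\nabla^2P.
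$$
The determinant is monotone on positive semidefinite matrices, so Lemma \ref{volume lem} gives
$$
\vol(Y)\leq2\big(96e\sqrt{2\rho}\big)^s=2(3e/64)^s<2^{-s}.\qedhere
$$
\end{proof}

\section{One-Dimensional Monotonicity}\label{one dim sec}

We begin with $\cM$ for $d=1$. Our base distribution is a staircase whose steps lengthen geometrically, as in Birg\'e's work \cite{birge}.

\subsection{Construction}\label{staircase sec}

Let $\beta=2^{d+1}$, $n\geq2$ and $\sigma\leq1/(4\beta)$. Put
$$
t=\min\left(\Big\lfloor\frac n2\Big\rfloor,\Big\lfloor\frac1{4\beta\sigma}\Big\rfloor\right),\qquad h=\Big\lfloor\log_2\Big(1+\frac n{2t}\Big)\Big\rfloor\geq1.
$$
Considering the cases $\sigma n\leq1$ and $\sigma n>1$ shows that $th=\Theta(\sigma^{-1}\log(1+\sigma n))$. We also have
\begin{equation}\label{step eqn}
\frac{1-\beta\sigma}{1+\beta\sigma}\geq1-\frac1{2t}\geq2^{-1/t}.
\end{equation}

Starting from bin $1$, lay down consecutive intervals $I_0,\dots,I_{th-1}$ with $|I_i|=2^{1+\lfloor i/t\rfloor}$. Their total length is $2t(2^h-1)\leq n$. Give each bin $a\in I_i$ the weight $\omega(a)=2^{-i/t}$, and give the remaining bins weight $0$. Every interval has total weight between $1$ and $2$. Let $Q$ be proportional to $\omega$, and let $U_i$ and $V_i$ be the left and right halves of $I_i$.

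\begin{lem}\label{one dim lem}
For $d=1$, these are $M=th$ tight pairs for $\cM$ with slack $\sigma$ and constant $\beta$.
\end{lem}
\begin{proof}
Each half has mass between $1/(4M)$ and $1/M$. Let $\|\delta\|_\infty\leq\sigma/M$. By \eqref{step eqn}, every bin of $I_i$ is at least as heavy under $Q^\delta$ as every bin of $I_{i+1}$. If $\delta_i\geq0$, then $Q^\delta$ is also non-increasing within $I_i$. This proves (i).

Any monotone $q$ has $q(V_i)-q(U_i)\leq0$, whereas $Q^\delta(V_i)-Q^\delta(U_i)=-2\delta_i$. So $I_i$ contributes at least $2\delta_i^-$ to $\|Q^\delta-q\|_1$, which proves (ii).
\end{proof}

Corollary \ref{reduction cor} now gives Theorem \ref{lower thm} for $\cM$ in one dimension.

\section{Multidimensional Monotonicity}\label{multi dim sec}

We keep $\beta,t,h,I_i$ and $\omega$ from Section \ref{staircase sec}, now with general $d$.

\subsection{Construction for the Usual Order}

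Let $Q_{\mathbf a}$ be proportional to $\omega(\mathbf a_1)\cdots\omega(\mathbf a_d)$. There are $M=(th)^d=\Theta(K(\sigma))$ cells of the form $I_{i_1}\times\dots\times I_{i_d}$. Split each along the first coordinate into a lower half $U_b$ and an upper half $V_b$.

\begin{lem}\label{usual lem}
These are $M$ tight pairs for $\cM$ with slack $\sigma$ and constant $\beta$.
\end{lem}
\begin{proof}
Every cell has weight between $1$ and $2^d$, so the masses of the halves are in the required range. Suppose that $\delta\geq0$, and let $\mathbf a\leq\mathbf a'$ with $\mathbf a'$ in the support. If the two bins lie in different cells, then $Q_{\mathbf a'}\leq2^{-1/t}Q_{\mathbf a}$, and \eqref{step eqn} gives $Q^\delta_{\mathbf a'}\leq Q^\delta_{\mathbf a}$. If they lie in the same cell, we cannot have $\mathbf a\in V_b$ and $\mathbf a'\in U_b$, so the same inequality holds. This proves (i).

The set $V_b$ is an upward translate of $U_b$, so every $q\in\cM$ has $q(V_b)\leq q(U_b)$. Now (ii) follows as in Lemma \ref{one dim lem}.
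\end{proof}

\subsection{Construction for the Strict Order}

In the strict order, bins with the same first coordinate are incomparable. This leaves room for many more pairs. Let $Q_{\mathbf a}$ be proportional to $2^{-i/t}$ when $\mathbf a_1\in\{2i+1,2i+2\}$ for some $0\leq i<t$, and let it be zero when $\mathbf a_1>2t$. For each such $i$ and each $\mathbf y\in[n-1]^{d-1}$, take the pair
$$
U_{i,\mathbf y}=\{(2i+1,\mathbf y)\},\qquad V_{i,\mathbf y}=\{(2i+2,\mathbf y+\mathbf 1)\},
$$
where $\mathbf 1$ is the all-ones vector. There are $M=t(n-1)^{d-1}=\Theta(n^{d-1}\min(n,1/\sigma))$ pairs.

\begin{lem}\label{strict lem}
These are $M$ tight pairs for $\cM^*$ with slack $\sigma$ and constant $\beta$.
\end{lem}
\begin{proof}
Each bin in the support has mass between $1/(4tn^{d-1})\geq1/(\beta M)$ and $1/M$. Suppose that $\delta\geq0$. Bins in layer $\mathbf a_1=2i+1$ can only gain mass, and bins in layer $2i+2$ can only lose it. Together with \eqref{step eqn}, this shows that every bin is at least as heavy as every bin in a later layer, which proves (i). The two bins of each pair are strictly comparable and have equal mass under $Q$, so (ii) follows as before.
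\end{proof}

Lemmas \ref{usual lem} and \ref{strict lem}, with Corollary \ref{reduction cor}, prove Theorem \ref{lower thm} for $\cM$ and $\cM^*$.

\section{Log Concavity}\label{lc sec}

\subsection{Construction}

Following \cite{ckz}, we start near a discretized Gaussian and move mass between the second and fifth bins in each group of six. For $n\geq6$ and $\sigma\leq1/1300$, let
$$
M=\min\big(\lfloor n/6\rfloor,\lfloor(1300\sigma)^{-1/2}\rfloor\big)=\Theta(K(\sigma)),\qquad n_0=6M.
$$
Put $g(a)=a^2+1$ if $a\equiv5\pmod6$, and $g(a)=a^2$ otherwise. Let $Q_a$ be proportional to $\exp(-g(a)/n_0^2)$ on $[n_0]$ and zero elsewhere. Take $U_b=\{6b-1\}$ and $V_b=\{6b-4\}$ for $b\in[M]$.

\begin{lem}
These are $M$ tight pairs for $\cL$ with slack $\sigma$ and constant $17$.
\end{lem}
\begin{proof}
We have $0\leq g\leq n_0^2$ on $[n_0]$. So any two bins in the support have masses within a factor of $e$, and each mass lies between $1/(17M)$ and $1/M$.

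The second difference of $-\log Q$ is $0$ at bins $a\equiv5\pmod 6$, and at least $2/n_0^2$ at the other interior bins. Passing to $Q^\delta$ changes at most one of any three consecutive bins, and changes its logarithm by at most $34\sigma\leq1/n_0^2$. Log-concavity is therefore preserved at every $a\not\equiv5\pmod 6$. At $a=6b-1$ it is preserved when $\delta_b\geq0$. This proves (i).

For (ii), let $q\in\cL$ and $a=6b-1$. Let $\xi$ be the $\ell_1$ distance between $q$ and $Q^\delta$ on $\{a-1,a,a+1\}$. Then $q_{a\pm1}\geq Q_{a\pm1}(1-e\xi/Q_a)$. Since $Q_{a-1}Q_{a+1}=Q_a^2$,
$$
Q_a+\delta_b+\xi\geq q_a\geq\sqrt{q_{a-1}q_{a+1}}\geq Q_a-e\xi,
$$
where the last step is trivial if its right side is negative. Hence $\xi\geq\delta_b^-/4$. The triples are disjoint, so $\dtv(Q^\delta,q)\geq\frac18\sum_b\delta_b^-$.
\end{proof}

By Corollary \ref{reduction cor}, this finishes the proof of Theorem \ref{lower thm}.

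\section{Matching Upper Bounds}\label{upper sec}

We first record the known limit on what any proof can achieve (see \cite{adk,cg,cpsty}).

\begin{fact}\label{floor fact}
For large $n$ and small $\eps$, a verifier for $\cM$, $\cM^*$ or $\cL$ needs $\Omega(\sqrt{|S|}/\eps^2)$ samples, whatever its proof length.
\end{fact}
\begin{proof}
All three properties contain the uniform distribution, and we fix its proof. Pair up a constant fraction of the bins, and move a large constant multiple of $\eps/|S|$ within each pair in a random direction. Paninski \cite{paninski} showed that telling the result from uniform takes $\Omega(\sqrt{|S|}/\eps^2)$ samples.

For $\cM$ and $\cM^*$, use comparable pairs. With high probability a third of them are in the wrong order, so the result is $\eps$-far. For $\cL$, use adjacent pairs, and group them two at a time. The result is monotone on no group, while a log-concave distribution is unimodal and so is monotone on all groups but one. Again the result is $\eps$-far.
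\end{proof}

\subsection{Checking a Bracket}

A \emph{bracket} is a pair of functions $l\leq u$ on $S$. It contains $p$ if $l\leq p\leq u$, and its \emph{width} is $\sum_a(u_a-l_a)$. We check a bracket with a reweighted form of the $\chi^2$ statistic of \cite{adk}.

\begin{lem}\label{bracket lem}
Given a property $\cP$ and a bracket of width at most $\eps/2$, there is a test with $O(\sqrt{|S|}/\eps^2)$ samples that accepts each member of $\cP$ in the bracket, and rejects each distribution $\eps$-far from $\cP$, with probability at least $9/10$.
\end{lem}
\begin{proof}
If the bracket contains no member of $\cP$, reject. Otherwise fix such a member $q$. Let $\zeta=\eps/2$ and $w_a=u_a-l_a+\zeta(q_a+1/|S|)$, so that $\sum_aw_a\leq3\zeta$. Put $\Delta=\sum_a(p_a-q_a)^2/w_a$. If $p$ is in the bracket, then $\Delta\leq\sum_a(u_a-l_a)\leq\zeta$. If $p$ is $\eps$-far, then $\Delta\geq\|p-q\|_1^2/(3\zeta)>5\zeta$.

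Draw $\Poi(N)$ samples, with counts $X_a$, and let
$$
\widehat\Delta=\frac1{N^2}\sum_a\frac{(X_a-Nq_a)^2-X_a}{w_a}.
$$
Then $\E\widehat\Delta=\Delta$. With $B=\sum_ap_a^2/w_a^2$,
$$
\mathrm{Var}\,\widehat\Delta=\sum_a\frac{2p_a^2/N^2+4p_a(p_a-q_a)^2/N}{w_a^2}\leq\frac{2B}{N^2}+\frac{4\Delta\sqrt B}N.
$$
From $p_a^2\leq2q_a^2+2(p_a-q_a)^2$ we get
$$
B\leq2|S|/\zeta^2+2|S|\Delta/\zeta\leq4|S|\max(\Delta,\zeta)^2/\zeta^4.
$$
If $N$ is a large multiple of $\sqrt{|S|}/\zeta^2$, then with probability at least $9/10$ we draw at most $2N$ samples and have $|\widehat\Delta-\Delta|\leq\max(\Delta,\zeta)/2$. We accept when $\widehat\Delta\leq2\zeta$.
\end{proof}

Our verifiers obtain a bracket, reject if it is wider than $\eps/2$, and otherwise run this test on fresh samples. This is sound however the bracket is obtained. It remains to find, for each $p\in\cP$, a bracket of width $O(\tau)$ containing $p$, where $\tau$ is a small constant multiple of $\eps$.

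\subsection{Proof of Theorem \ref{upper thm} for Monotonicity}

We use Birg\'e's partition \cite{birge}. Let $b_1=1$ and $b_{r+1}=\lfloor(1+\tau)b_r\rfloor+1$, and cut the positive integers into the intervals $[b_r,b_{r+1})$. The number of these that meet $[n]$ is $t=O(\tau^{-1}\log(1+\tau n))$. A \emph{cell} is a product of $d$ intervals. Given a cell $c$, form $c_-$ and $c_+$ by replacing each factor that is not a singleton with the previous or the next interval, respectively.

Let $p\in\cM$, extended by zero, and write $\bar p(c)=p(c)/|c|$. Then
\begin{equation}\label{cell eqn}
\bar p(c_+)\leq p_{\mathbf a}\leq\bar p(c_-)\qquad\text{for }\mathbf a\in c.
\end{equation}
This bracket has width $O(\tau)$. To see this, let $f(\mathbf x)=p_{\lceil\mathbf x\rceil}$ on $(0,\infty)^d$, and let $\gamma=1+5\tau$. An interval that is not a singleton has $b_r\geq1/\tau$. So if $\lceil\mathbf x\rceil\in c$, every point of $c_-$ is at least $\lceil\mathbf x/\gamma\rceil$ and every point of $c_+$ is at most $\lceil\gamma\mathbf x\rceil$. The width is therefore at most
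$$
\int\big(f(\mathbf x/\gamma)-f(\gamma\mathbf x)\big)\,d\mathbf x=\gamma^d-\gamma^{-d}=O(\tau).
$$

The ratios $|c|/|c_\pm|$ are bounded, and each cell arises as $c_\pm$ for $O(1)$ cells $c$. Hence \eqref{cell eqn} still gives a bracket of width $O(\tau)$ if we only know intervals containing the masses $p(c)$, provided that their lengths sum to $O(\tau)$. There are $T=t^d=O(K)$ cells of unknown mass.

For (b), take $O(T\log(2T)/\tau^2)$ samples and let $z_c$ be the empirical masses. By Bernstein's inequality, with probability $9/10$ every cell has $|p(c)-z_c|\leq\tau(z_c+1/T)$. These errors sum to $2\tau$.

For (a), let $G=\lceil\log_{1+\tau}((2n)^d/\tau)\rceil$. The proof lists the integers
$$
g_c=\min\big(G,\lfloor\log_{1+\tau}(1/\bar p(c))\rfloor\big).
$$
These place each $p(c)$ in an interval of length at most $\tau p(c)+\tau|c|/(2n)^d$, and the lengths sum to at most $2\tau$. Writing them out takes $O(T\log G)$ bits. Moreover, $g_c$ is non-decreasing along each of the $t^{d-1}$ rows of cells, so $t+G$ bits per row also suffice. When $n\geq\eps^{-1-\eta}$, both $t$ and $G$ are $O_\eta(K^{1/d})$, and the proof has length $O_\eta(K)$.

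Finally, a distribution in $\cM^*$ is non-increasing along each of the at most $dn^{d-1}$ lines in direction $\mathbf 1$. Apply the one-dimensional form of \eqref{cell eqn} on each line. Each contributes $O(\tau)$ times its mass to the width, and there are $T=O(K\log(n/\eps))$ cells in all. Their masses can be estimated from samples as above, or given in the proof to within $\tau/T$ using $O(T\log(n/\eps))$ bits.

\subsection{Proof of Theorem \ref{upper thm} for Log Concavity}

Part (b) follows from the tester of \cite{cds} and the $O(n/\eps^2)$ cost of learning $p$. For (a), giving each $p_a$ to within $\tau/n$ takes $O(n\log(n/\eps))$ bits. It therefore suffices to give a second encoding, of length $O(\eps^{-1/2}+\log^2(n/\eps))$. We use the following.

\begin{fact}[Bronshtein \cite{bronshtein}]\label{net fact}
For $0<\xi\leq1$, the concave $1$-Lipschitz functions from $[0,1]$ to $[-1,1]$ have a $\xi$-net in the supremum norm of size $2^{O(\xi^{-1/2})}$.
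\end{fact}

Let $p\in\cL$ have a mode at $a_0$, and put $g(a)=\log(p_a/p_{a_0})$. We describe the bins $a\geq a_0$, the others being symmetric. For integers $0\leq j<\log(n/\tau)$, let
$$
I_j=\{a\geq a_0:-j-1<g(a)\leq-j\}.
$$
Later bins have mass at most $\tau/n$ and receive the bracket $[0,\tau/n]$. We have $|I_0|p_{a_0}\leq e$, and concavity of $g$ gives $|I_j|\leq(j+1)|I_0|$.

The proof first lists $a_0$, the value $\log p_{a_0}$ to within $\tau$, the right endpoint $r_j$ of each nonempty $I_j$, and each $p_{r_j}$ to within $\tau/n$. This takes $O(\log^2(n/\tau))$ bits.

Split the rest of $I_j$ into the pieces
$$
I_{j,i}=\{a:2^{-i-1}|I_j|\leq r_j-a<2^{-i}|I_j|\},\qquad i\geq0.
$$
In all, $O(\log^2(n/\tau))$ pieces are nonempty. The mass of $I_{j,i}$ is at most $\mu_{j,i}=e(j+1)e^{-j}2^{-i}$. Its diameter is at most $2^{-i-1}|I_j|$, and by concavity the slopes of $g$ on it are at most the reciprocal of this number in absolute value. So after linear interpolation and rescaling to $[0,1]$, Fact \ref{net fact} applies to $g+j$.

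The proof gives $g$ on $I_{j,i}$ to within $\min(1,\tau\mu_{j,i}^{-1/2})$. This costs $O(1+\tau^{-1/2}\mu_{j,i}^{1/4})$ bits and adds $O(\tau\mu_{j,i}^{1/2})$ to the width. The series $\sum\mu_{j,i}^{1/4}$ and $\sum\mu_{j,i}^{1/2}$ both converge. Thus the width is $O(\tau)$ and the length is $O(\tau^{-1/2}+\log^2(n/\tau))$, as required.

\section{Conclusion}

When a property has $M$ tight pairs with enough slack, nearly $M/\eps^2$ samples are needed to verify it unless the proof has nearly $M$ bits. For monotonicity and log-concavity this is the full extent of the phenomenon, since a slightly longer proof removes the cost of learning altogether.

Two gaps remain. We have kept the seventh power of the logarithm from \cite{ckz} and do not claim that it is optimal. Also, for monotonicity on $[n]$ with $n$ much smaller than $1/\eps$, the proof length needed to reach $O(\sqrt n/\eps^2)$ samples lies between $\Omega(n)$ and $O(n\log(1/\eps))$. We do not know whether a constant number of bits per inequality is enough there.

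\end{document}
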